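\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}

\title[Control of diffusions at arbitrary times]{Two-sided control of linear diffusions at arbitrary times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study two-sided control of a linear diffusion when interventions are allowed only on a discrete set of dates. Nothing is assumed about the dates except that consecutive ones are at most $h$ apart. The data are smooth, and the unconstrained problem is assumed to be solved by nondegenerate reflection at two barriers enclosing the initial state. We compare the loss caused by the constraint with a weighted waiting time $\W$, up to an error $O(h^{7/6})$ that is uniform in the dates. A controller who knows all dates in advance loses at least $c_*\W$, and the universal constant $c_*\in(1/3,0.42)$ is best possible. A single barrier policy, computed from the past dates alone, loses at most $(1-c_*)\W$, hence at most twice as much. To the same accuracy, the value is a submodular function of the set of dates. The bounds extend to independent random signals, stationary or not, whose waiting times have bounded moments.

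\smallskip
\noindent \textup{2020} \textit{Mathematics Subject Classification}: \textup{93E20, 60J60, 60G40}
\end{abstract}

\maketitle

\section{Introduction}

In two-sided singular control a decision maker pushes a diffusion up and down at proportional prices so as to maximise a discounted yield. Partially reversible investment is the standard application. Under natural conditions it is optimal to reflect the diffusion at two barriers, see \cite{GuoPham2005, Matomaki2012}. Reflection requires the freedom to act at every instant, and in an illiquid market this freedom is missing.

Poisson control models this friction by allowing interventions only at the arrivals of an independent Poisson process. It was introduced for Brownian motion in \cite{Wang2001}, and developed for linear diffusions in \cite{Lempa2014} (one-sided) and by Saarinen in \cite{Saarinen2022} (two-sided). Convergence to the unconstrained problem at high intensity is treated in \cite{LempaSaarinen2019, Saarinen2022} and, for optimal stopping, in \cite{DupuisWang2002, LangeRalph2026}. For more general arrival laws there are dynamic programming characterisations and algorithms \cite{MenaldiRobin2017, Dekker2023, SaarinenTaipale2026}. For stopping on an equidistant grid, the corrections to the boundary and to the value go back to \cite{Chernoff1965} and \cite{DupuisWang2005}.

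In these works the law of the opportunities is known to the controller, and the policy is tailored to it. The Poisson law is chosen because it is tractable, whereas real opportunities cluster, follow calendars, and are sometimes announced beforehand. It is therefore natural to ask how much of the cost of the constraint depends on the model, and whether one can act well without any model.

We answer both questions for the control problem of \cite{Saarinen2022}, under the smoothness and nondegeneracy conditions of Assumption \ref{A} and for initial states between the barriers. The Poisson process is replaced by an arbitrary set $S$ of dates with gaps at most $h$. Let $\W(S)$ be the waiting time to the next date, integrated against the optimal singular control and weighted by the marginal cost of delay. Theorem \ref{T} gives the following, with an error $O(h^{7/6})$ that is uniform in $S$.
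\begin{enumerate}[(i)]
\item Even if $S$ is known in advance, the loss is at least $c_*\W(S)$. The best constant $c_*$ lies in $(1/3,0.42)$ and is the same for all diffusions and payoffs. It is approached when almost continuous access is interrupted by isolated closures.
\item One barrier policy, which uses only the dates that have already occurred, loses at most $(1-c_*)\W(S)$. Complete foresight of the opportunities therefore cannot reduce its loss by more than one half.
\item Opportunities have diminishing returns: the value is submodular in $S$.
\end{enumerate}
Statement (ii) is a prophet inequality in which the prophet sees the future opportunities but not the future state, in contrast to \cite{Allaart2007}, where the prophet sees the rewards. We are not aware of earlier results of these three kinds.

The proofs rest on two exact facts about a Brownian stopping problem on an irregular grid. One is supermodularity of its cost in the set of dates, which we obtain by total positivity \cite{Karlin1968}. The other is a conservation law. If the dynamic programming recursion is run forwards in time, it produces a non-anticipating rule, and the cost of this rule plus the optimal cost for the reversed grid equals the total waiting time. The underlying link between first-passage boundaries and time-reversed optimal stopping is due to Ekstr\"om and Janson \cite{EkstromJanson2016}, and alternating heat flow with removal of mass is a standard device in the theory of particle systems \cite{Carinci2016}. We pass from stopping to control through the decomposition into switching problems of Guo and Tomecek \cite{GuoTomecek2008}, carried out along the stochastic flow (cf.\ \cite{BoetiusKohlmann1998}).

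Section 2 formulates the problem. Section 3 treats the Brownian stopping problem. The main theorem is stated and proved in Section 4. Section 5 covers random signals, and Section 6 gives an example.

\section{Underlying dynamics and problem setting}

Let $W$ be a Wiener process with filtration $\{\mathcal F_t\}$. The uncontrolled state lives in $\R_+=(0,\infty)$ and solves
\begin{equation}\label{sde}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x .
\end{equation}
Its generator is $\mathcal A=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac{d}{dx}$. For the discount rate $r>0$, we write $R_r$ for the resolvent and $\psi_r,\varphi_r$ for the increasing and decreasing fundamental solutions of $\mathcal Af=rf$. The running payoff is $\pi$. A unit is sold at the price $\gamma_d$ and bought at the price $\gamma_u>\gamma_d$. The net convenience yields are
\[
\theta_n(y)=\pi(y)+\gamma_n(\mu(y)-ry),\qquad n\in\{d,u\}.
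\]

\begin{assumption}\label{A} Assume that:
\begin{enumerate}[(i)]
\item $\mu,\sigma\in C^2([0,\infty))$ vanish at $0$ and have bounded first derivatives, $\sigma>0$ on $\R_+$, and $\sup\mu'<r$;
\item $\pi\in C^2(\R_+)$, $|\pi(y)|\le C(1+y)$ and $|\pi'(y)|\le C(y^m+y^{-m})$ for some $C,m$;
\item there are $0<a<b<\infty$ and $V\in C^2(\R_+)$ such that
\begin{align*}
&(\mathcal A-r)V+\pi=0\ \text{ and }\ \gamma_d<V'<\gamma_u &&\text{on }(a,b),\\
&V'=\gamma_u\ \text{ and }\ \theta_u'>0&&\text{on }(0,a],\\
&V'=\gamma_d\ \text{ and }\ \theta_d'<0&&\text{on }[b,\infty).
\end{align*}
\end{enumerate}
\end{assumption}

Item (iii) says that the singular problem has value $V$ and is solved by reflection at $a$ and $b$, in a nondegenerate way. This is the form of the solution found in \cite{Matomaki2012} for unimodal $\theta_d$ and $\theta_u$. Throughout, we fix $x\in(a,b)$ and put
\[
c_a=\theta_u'(a)>0,\qquad c_b=-\theta_d'(b)>0 .
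\]
The letter $C$ denotes constants that may depend on the data and on $x$, but never on the dates.

A \emph{schedule} is a set $S=\{t_1<t_2<\cdots\}\subset(0,\infty)$ with $t_k\to\infty$. With $t_0=0$, its gaps are $\Delta_k=t_k-t_{k-1}$ and its \emph{mesh} is $\sup_k\Delta_k$. The waiting time is $w_S(t)=\min\{t_k-t:t_k>t\}$.

A policy $\zeta$ moves the state at each date $t_k$ to an $\mathcal F_{t_k}$-measurable point of $\R_+$. Between the dates the controlled state $X^\zeta$ follows \eqref{sde}. Let $\zeta^d$ and $\zeta^u$ be the cumulative downward and upward jumps. The policy is admissible if $\E_x\int_0^\infty e^{-rt}d(\zeta^d+\zeta^u)_t<\infty$. We set
\[
J(x,\zeta)=\E_x\int_0^\infty e^{-rt}\big(\pi(X_t^\zeta)dt+\gamma_d\,d\zeta^d_t-\gamma_u\,d\zeta^u_t\big),\qquad V_S(x)=\sup_\zeta J(x,\zeta).
\]
Thus $V_S$ is the value to a controller who knows the whole schedule in advance.

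Let $\zeta^{u*},\zeta^{d*}$ be the regulators of the diffusion reflected at $a$ and $b$. The \emph{weighted waiting time} of $S$ is
\[
\W(S)=\E_x\int_0^\infty e^{-rt}w_S(t)\big(c_a\,d\zeta_t^{u*}+c_b\,d\zeta_t^{d*}\big).
\]

The loss of a policy is a sum of non-negative terms. To state this, define
\[
f_1=-\theta_d'\one_{(b,\infty)},\qquad f_0=\theta_u'\one_{(0,a)},\qquad g_1=V'-\gamma_d,\qquad g_0=\gamma_u-V',
\]
and $\ell(y)=\int_0^yf_1+\int_y^\infty f_0$. Let $\chi(y,y')=\int_{y'}^yg_1$ if $y'\le y$, and $\chi(y,y')=\int_y^{y'}g_0$ otherwise.

\begin{lemma}\label{L:loss}
Every admissible policy satisfies
\begin{equation}\label{loss}
V(x)-J(x,\zeta)=\E_x\bigg[\int_0^\infty e^{-rt}\ell(X^\zeta_t)dt+\sum_{k\ge1}e^{-rt_k}\chi(X^\zeta_{t_k-},X^\zeta_{t_k})\bigg].
\end{equation}
Moreover, as $y\uparrow b$ and $y\downarrow a$ respectively,
\begin{equation}\label{taylor}
g_1(y)=c_b\frac{(b-y)^2}{\sigma^2(b)}+O((b-y)^3),\qquad g_0(y)=c_a\frac{(y-a)^2}{\sigma^2(a)}+O((y-a)^3).
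\end{equation}
\end{lemma}
\begin{proof}
By (iii) we have $(\mathcal A-r)V+\pi=-\ell$. Admissibility and (i) give $\E_x\sup_{s\le t}X^\zeta_s<\infty$. As $\mu(y)\le y\sup\mu'$, they also give $\int_0^\infty e^{-rt}\E_xX_t^\zeta dt<\infty$. Now apply It\^o's formula to $e^{-rt}V(X^\zeta_t)$, and let $t\to\infty$ along a sequence on which $e^{-rt}\E_xX^\zeta_t\to0$. This proves \eqref{loss}.

The differential equation shows that $V\in C^4([a,b])$, and $V''(a)=V''(b)=0$. Differentiating the equation gives $\frac12\sigma^2(b)V'''(b-)=c_b$ and $\frac12\sigma^2(a)V'''(a+)=-c_a$, whence \eqref{taylor}.
\end{proof}

\section{Auxiliary results}

Lemma \ref{L:loss} suggests a local model at each barrier: being late costs a constant per unit time, and being early costs the squared distance. This section is devoted to that model, and all constants $C$ in it are absolute.

Under $\Prob_{t,y}$, let $B$ be a Brownian motion started from $y$ at time $t$. Write $P_s$ for its semigroup, $H_z=\inf\{s\ge t:B_s\le z\}$ and $Q(y)=(y^+)^2$. For a horizon $L\le\infty$, the cost of a stopping time $\tau$ is
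\[
\Gamma_L(\tau)=\int_t^{\tau\wedge L}\one_{\{B_s<0\}}ds+Q(B_\tau)\one_{\{\tau<L\}} .
\]
By It\^o's formula,
\begin{equation}\label{mart}
Q(B_s)+\int_t^s\one_{\{B_v<0\}}dv-s\quad\text{is a martingale}.
\end{equation}
The \emph{delayed rule} stops at the first permitted date after $H_0$. By \eqref{mart}, its expected cost is at most the expected delay on $\{H_0<L\}$.

We use two elementary facts. First, the density of $H_0$ is unimodal, and
\begin{equation}\label{flux}
\int_0^\infty2y\,\Prob_{0,y}(H_0\in ds)\,dy=ds,\qquad\int_0^\infty\Prob_{0,y}(H_0\in ds)\,dy=\frac{ds}{\sqrt{2\pi s}}.
\end{equation}
Second, let $\varsigma$ be the first time at which $B$ has been negative throughout a time interval of length one. Then
\begin{equation}\label{stretch}
\Prob_{0,1}\Big(\sup_{s\le\varsigma}|B_s|\ge R\ \text{ or }\ \varsigma\ge R^2\Big)\le C/R .
\end{equation}
To see this, cut the path into cycles. A cycle is a descent to $-1$ followed by a trial, which ends on return to $0$ or after one unit of time. The number of cycles needed is geometric. In one cycle, $|B|$ reaches $R$ with probability at most $C/R$, and the duration truncated at $R^2$ has mean at most $CR$. Wald's identity gives \eqref{stretch}.

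\subsection{Diminishing returns}

Let $L<\infty$ and $F\subset[0,L)$. Define
\[
\Lambda_L(F)=\int_0^\infty2y\,\inf_\tau\E_{0,y}\Gamma_L(\tau)\,dy,
\]
where $\tau$ takes values in $F\cup\{\infty\}$. The infimum is at most $L\,\Prob_{0,y}(H_0<L)$, so $\Lambda_L(F)$ is finite. By \eqref{flux}, the initial density $2y^+$ sends one unit of mass to the origin per unit time.

Take dates $0=s_0<\dots<s_n<s_{n+1}=L$, and charge an additional penalty $p_i\in[0,L]$ for stopping at $s_i$. The penalty $L$ amounts to removing the date. By \eqref{mart}, the minimal cost from time $s_i$ is $Q-v_i$, where
\begin{equation}\label{dp}
v_{n+1}=Q,\qquad q_i=P_{s_{i+1}-s_i}v_{i+1}-(s_{i+1}-s_i),\qquad v_i=\max(q_i,-p_i).
\end{equation}
By induction, each $q_i$ is smooth and convex with $q_i'>0$. So it is optimal to stop at the first $s_i$ with $B_{s_i}\le\beta_i$, where $\beta_i=\sup\{y:q_i(y)\le-p_i\}\in[-\infty,\infty)$.

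\begin{proposition}\label{P:super}
For all finite sets $F_1,F_2\subset[0,L)$,
\[
\Lambda_L(F_1\cup F_2)+\Lambda_L(F_1\cap F_2)\ge\Lambda_L(F_1)+\Lambda_L(F_2).
\]
\end{proposition}
\begin{proof}
It suffices to show, for $i<j$, that removing $s_j$ costs at least as much when $s_i$ is absent as when it is present. Start $B$ from the density $2y^+$, and let $m_j$ be the mass that the optimal rule stops at $s_j$. The total cost is an infimum of affine functions of $p_j$, and $m_j$ is a supergradient. Hence removing $s_j$ costs $\int_0^Lm_j\,dp_j$. We fix all penalties other than $p_i$ and compare $p_i=0$ with $p_i=L$, marking the latter case by a tilde. We must show that $\tilde m_j\ge m_j$.

The function $q_i$ and the thresholds after $s_i$ are the same in both cases, and $\beta_i$ is finite. Since $\tilde v_i\le v_i$, we have $\tilde v_l\le v_l$ and $\tilde\beta_l\ge\beta_l$ for $l<i$. Let $\omega$ and $\tilde\omega$ be the densities at time $s_i$ of the mass that continues beyond $s_i$. Then
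\begin{equation}\label{sign}
\tilde\omega\ge0=\omega\ \text{ on }(-\infty,\beta_i],\qquad\tilde\omega\le\omega\ \text{ on }(\beta_i,\infty).
\end{equation}

Differentiating \eqref{dp} gives $v_l'=q_l'\one_{(\beta_l,\infty)}$ and $q_l'=P_{s_{l+1}-s_l}v_{l+1}'$. Therefore $v_0'(y)=\E_{0,y}[q_i'(B_{s_i});\tau>s_i]$ for the optimal rule $\tau$ and almost every $y$, and likewise with tildes. Consequently
\begin{equation}\label{moment}
\int_\R(\tilde\omega-\omega)q_i'\,dy=\int_0^\infty2y(\tilde v_0'-v_0')\,dy=2\int_0^\infty(v_0-\tilde v_0)\,dy\ge0 .
\end{equation}
The integrals converge absolutely and there is no boundary term, because the two rules differ only on paths that descend to one of the thresholds.

Let $K$ be the transition kernel from $s_i$ to $s_j$, killed below the thresholds at the dates strictly between them. It is a composition of Gaussian kernels and multiplications by indicators. By the basic composition formula \cite[Chapter 1]{Karlin1968},
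\[
K(y,z)K(y',z')\ge K(y,z')K(y',z)\qquad\text{for }y<y',\ z<z'.
\]
A path continuing from $(s_i,y)$ is stopped at $s_j$ with probability $\kappa(y)=K\one_{(-\infty,\beta_j]}(y)$. On the other hand $q_i'=Kv_j'$, and $v_j'\ge0$ vanishes to the left of $\beta_j$. Hence $\kappa/q_i'$ is non-increasing. Together with \eqref{sign} and \eqref{moment}, this yields
\[
\tilde m_j-m_j=\int_\R(\tilde\omega-\omega)\kappa\,dy\ge\frac{\kappa(\beta_i)}{q_i'(\beta_i)}\int_\R(\tilde\omega-\omega)q_i'\,dy\ge0 .\qedhere
\]
\end{proof}

Our universal constant is the least cost of one announced closure of unit length, divided by the integral $1/2$ of its waiting time:
\begin{equation}\label{cstar}
c_*=2\inf_{t\ge0}\Lambda_{t+1}([0,t]).
\end{equation}

\begin{lemma}\label{L:const}
We have $1/3<c_*<0.42$.
\end{lemma}
\begin{proof}
Let $e_n(y)=\E((Z-y)^+)^n$ for a standard normal $Z$. At the start of the closure, the minimal cost from $y\ge0$ is $e(y)=\min(y^2,e_2(y))$. Taking $t=0$ gives $c_*\le2\int_0^\infty2ye(y)dy$.

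For the lower bound, discard the cost of paths that reach $0$ before $\tau\wedge t$. Brownian motion killed at $0$ and transformed by the function $y$ is the three-dimensional Bessel process $\mathsf R$. Hence every rule started from $y>0$ costs at least
\[
y\,\E_y\min\Big(\inf_{s\le t}\mathsf R_s,\ e(\mathsf R_t)/\mathsf R_t\Big).
\]
The process $\mathsf R$ is reversible with respect to $y^2dy$, and its overall infimum from $y$ is uniform on $(0,y)$; see \cite[Section VI.3]{RevuzYor}. Thus
\[
\Lambda_{t+1}([0,t])\ge\int_0^\infty2y^2\int_0^1\min\big(vy,e(y)/y\big)\,dv\,dy=\int_0^\infty\Big(2ye(y)-\frac{e(y)^2}{y}\Big)dy .
\]
The two branches of $e$ meet at $y_0=0.4706\ldots$, and
\[
\int_0^\infty2ye(y)dy=\tfrac12y_0^4+\tfrac23y_0e_3(y_0)+\tfrac16e_4(y_0)=0.2081\ldots
\]
Since $e_2$ is log-concave and $e_2'=-2e_1$, splitting at $y_1=0.47$ gives
\[
\int_0^\infty\frac{e(y)^2}{y}dy\le\frac{y_1^4}{4}+\frac{e_2(y_1)^3}{4y_1e_1(y_1)}<0.0403 .
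\]
Here $e_1(y_1)=0.20721\ldots$ and $e_2(y_1)=0.22178\ldots$ So $0.335<c_*<0.417$.
\end{proof}

\begin{lemma}\label{L:add}
Let $F=\{0=s_0<\dots<s_n\}\subset[0,L)$ and $s_{n+1}=L$. For $1\le m\le n+1$,
\[
\Lambda_L(F)\ge\Lambda_L\big(F\cup[0,s_m)\big)+\frac{c_*}{2}\sum_{i=1}^m(s_i-s_{i-1})^2 .
\]
\end{lemma}
\begin{proof}
Let $G\supset F$ be a finite subset of $[0,L)$ whose gaps, including the last one, are at most $\varepsilon$. The delayed rule and \eqref{flux} give $\Lambda_L(G)\le\varepsilon L$. Split $G\setminus F$ into the sets $E_i=G\cap(s_{i-1},s_i)$, $1\le i\le m$, and the remainder $E_0$. By Proposition \ref{P:super},
\[
\Lambda_L(F)-\Lambda_L(G)\ge\sum_{i=0}^m\big(\Lambda_L(G\setminus E_i)-\Lambda_L(G)\big).
\]
We have $G\setminus E_0\subset F\cup[0,s_m)$. For $i\ge1$, shortening the horizon and adding dates gives $\Lambda_L(G\setminus E_i)\ge\Lambda_{s_i}([0,s_{i-1}])$. By Brownian scaling this is at least $\frac{c_*}2(s_i-s_{i-1})^2$. Now let $\varepsilon\to0$.
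\end{proof}

\subsection{The reversed recursion}

Given a schedule $S$, we run the recursion \eqref{dp} in the opposite direction of time:
\begin{equation}\label{rec}
u_0=Q,\qquad u_k=(P_{\Delta_k}u_{k-1}-\Delta_k)^+,\qquad\alpha_k=\max\{y:u_k(y)=0\}.
\end{equation}
The threshold $\alpha_k$ depends only on $t_1,\dots,t_k$. Put $F_k=\{t_k-t_j:1\le j\le k\}$. Then $Q-u_k$ is the minimal cost for the reversed dates $F_k$ and the horizon $t_k$, so that
\[
M_k:=\int_0^\infty2y(Q-u_k)\,dy=\Lambda_{t_k}(F_k),\qquad M_0=0.
\]
If the mesh is at most $h$, the delayed rule gives $0\le Q-u_k\le h$, and so $0\le\alpha_k\le\sqrt h$.

For any sequence of thresholds $\beta=(\beta_k)$, let $\tau_\beta$ be the first date $t_k$ after the starting time with $B_{t_k}\le\beta_k$.

\begin{proposition}\label{P:dual}
Start $B$ at time $0$ from the density $2y^+$ and use the rule $\tau_\alpha$. The mass that continues beyond $t_k$ has density $u_k'$. The cost incurred during $(t_{k-1},t_k]$ equals
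\[
\tfrac12\Delta_k^2-(M_k-M_{k-1}).
\]
\end{proposition}
\begin{proof}
Put $u(s,\cdot)=P_su_{k-1}-s$ for $0<s\le\Delta_k$. If the density after $t_{k-1}$ is $u_{k-1}'$, then it is $\partial_yu(s,\cdot)$ at time $t_{k-1}+s$. Removing the mass below $\alpha_k$ at time $t_k$ leaves $u_k'$. This proves the first claim.

Since $u(s,-\infty)=-s$, the mass below zero is $s+u(s,0)$. On $y>0$ the function $Q-u$ solves the heat equation and has Gaussian decay. Hence
\[
\frac{d}{ds}\int_0^\infty2y(Q-u)\,dy=\int_0^\infty y\,\partial_y^2(Q-u)\,dy=-u(s,0).
\]
The running cost is therefore $\frac12\Delta_k^2+M_{k-1}-\int_0^\infty2y(Q-u(\Delta_k,\cdot))dy$. The stopping cost at $t_k$ is
\[
\int_0^{\alpha_k}y^2\,\partial_yu(\Delta_k,y)\,dy=\int_0^\infty2y\big(u_k(y)-u(\Delta_k,y)\big)dy .
\]
Adding the two proves the second claim.
\end{proof}

\subsection{The infinite horizon}

Let $S$ have mesh at most $h$, and consider thresholds $\beta_k\in[0,\sqrt h]$. Define
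\[
U_S^\beta(t,y)=\E_{t,y}\Gamma_\infty(\tau_\beta),\qquad U_S(t,y)=\inf_\tau\E_{t,y}\Gamma_\infty(\tau),\qquad N_S(t,y)=\E_{t,y}w_S(H_0),
\]
where $\tau$ takes values in $S\cap(t,\infty)$. The delayed rule gives $U_S\le N_S\le h$. Whenever $B\le0$, the rule $\tau_\beta$ stops at the next date with probability at least $1/2$. Hence $U_S^\beta\le3h$.

The infimum is attained by thresholds of this kind. Indeed, the finite-horizon thresholds lie in $[0,\sqrt h]$. The corresponding rules survive until $L$ with vanishing probability, so the finite-horizon values increase to $U_S$. Thus $Q-U_S(t_k,\cdot)$ is convex, non-decreasing and between $Q-h$ and $Q$. Stopping when it is non-positive is a threshold rule. This rule is a.s.\ finite and $U_S$ is bounded, so it is optimal by the Bellman equation.

\begin{proposition}\label{P:point}
Let $S$ have mesh at most $h$. For all $t\ge0$ and $y\ge2\sqrt h$:
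\begin{enumerate}[(i)]
\item $U_S(t,y)\ge c_*N_S(t,y)-Ch^{3/2}/y$;
\item $U_S^\alpha(t,y)\le(1-c_*)N_S(t,y)+Ch^{3/2}/y$;
\item if $S=S_1\cap S_2$, then $(U_{S_1\cup S_2}+U_S-U_{S_1}-U_{S_2})(t,y)\ge-Ch^{3/2}/y$.
\end{enumerate}
\end{proposition}
\begin{proof}
By scaling we take $h=1$. Put $k^\beta(t)=U_S^\beta(t,1)$ and $k(t)=U_S(t,1)$. No cost is incurred above level one, so $U_S^\beta(t,y)=\E_{t,y}k^\beta(H_1)$ for $y\ge1$, and likewise for $U_S$.

\emph{Step 1: averages.} Let $\mathcal J=[t_i,t_l]$ and $L=t_l-t_i$. Start $B$ at time $t_i$ from a density $\omega$ on $\R_+$ with $|\omega(y)-2y|\le2$, and use $\tau_\beta$. We claim that the cost incurred during $\mathcal J$, with or without its endpoints, is
\begin{equation}\label{avg}
\int_{\mathcal J}k^\beta(s)\,ds+O(1+\sqrt L).
\end{equation}
Starting points $y\le1$ contribute $O(1)$. By \eqref{flux}, the remaining mass reaches level one at time $s$ at the rate $1+O((s-t_i)^{-1/2})$. From $(s,1)$ the total cost is $k^\beta(s)$. By \eqref{stretch}, the part incurred from time $t_l$ onwards is at most $\min(3,C(t_l-s)^{-1/2})$. Integrating over $s$ proves \eqref{avg}.

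Apply \eqref{avg} with $\omega=2y$, once to the thresholds that are optimal for the infinite horizon and once to those that are optimal for the horizon $t_l$ (extended by zero). This gives
\begin{equation}\label{avg2}
\int_{\mathcal J}k\,ds=\Lambda_L\big((S-t_i)\cap[0,L)\big)+O(1+\sqrt L).
\end{equation}
Since $\int_{\mathcal J}w_S=\frac12\sum_{i<j\le l}\Delta_j^2$, Lemma \ref{L:add} now yields
\begin{equation}\label{low}
\int_{\mathcal J}(k-c_*w_S)\,ds\ge-C(1+\sqrt L).
\end{equation}

\emph{Step 2: the reversed rule.} The convex function $u_i$ lies between $Q-1$ and $Q$, so $|u_i'(y)-2y|\le2$ on $\R_+$. Proposition \ref{P:dual} and \eqref{avg} with $\omega=u_i'$ give
\[
\int_{\mathcal J}k^\alpha ds=\int_{\mathcal J}w_S\,ds-(M_l-M_i)+O(1+\sqrt L).
\]
By Lemma \ref{L:add},
\[
M_l\ge\Lambda_{t_l}\big(F_l\cup[0,L)\big)+c_*\int_{\mathcal J}w_S\,ds .
\]
In the problem on the right, the minimal cost from time $L$ is $Q-u_i\le1$. On $\{H_1>L\}$, stopping before $L$ costs at least one. So every rule started from $y>1$ costs at least $\E_{0,y}[(Q-u_i)(B_L);H_1>L]$. The killed transition density is symmetric, and $\E_{0,y}[B_L;H_1>L]=y-\Prob_{0,y}(H_1\le L)$. Therefore
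\[
\Lambda_{t_l}\big(F_l\cup[0,L)\big)\ge\int_1^\infty2\big(y-\Prob_{0,y}(H_1\le L)\big)(Q-u_i)\,dy\ge M_i-1-2\sqrt L .
\]
Combining the last three displays, we obtain
\begin{equation}\label{up}
\int_{\mathcal J}\big((1-c_*)w_S-k^\alpha\big)ds\ge-C(1+\sqrt L).
\end{equation}

\emph{Step 3: smoothing.} Let $\Phi$ be the integrand in \eqref{low} or in \eqref{up}, or the left side of (iii) at $y=1$. In the last case the same lower bound follows from \eqref{avg2} and Proposition \ref{P:super}. As $\Phi$ is bounded, $\int_{\mathcal J}\Phi\ge-C(1+|\mathcal J|^{1/2})$ holds for every bounded interval $\mathcal J\subset[0,\infty)$.

The density $p$ of $H_1$ under $\Prob_{t,y}$ is unimodal, with maximum $\bar p\le C/y^2$. Its level sets are intervals, so the Cauchy--Schwarz inequality gives
\[
\E_{t,y}\Phi(H_1)=\int_0^{\bar p}\int_{\{p>v\}}\Phi\,ds\,dv\ge-C\int_0^{\bar p}\big(1+|\{p>v\}|^{1/2}\big)dv\ge-C(\bar p+\sqrt{\bar p}).
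\]
The last expression is at least $-C/y$. Finally, the laws of $H_1$ and $H_0$ differ by $O(1/y)$ in total variation, so $\E_{t,y}w_S(H_1)=N_S(t,y)+O(1/y)$.
\end{proof}

\begin{lemma}\label{L:sharp}
For every $c>c_*$ there is a periodic schedule $S$ of mesh one such that $cN_S(t,y)-U_S(t,y)$ tends to a positive constant as $y\to\infty$, uniformly in $t$.
\end{lemma}
\begin{proof}
Choose $t$ with $2\Lambda_{t+1}([0,t])<c$. Let $T$ be large and $\varepsilon=T^{-2}$. On $[0,T]$ take dates that include $0$, $t$, $t+1$ and $T$, omit $(t,t+1)$, and otherwise have gaps at most $\varepsilon$. Repeat them with period $T$, and let $F$ be the set of dates in $[0,t]$. By \eqref{mart}, rounding a stopping time up to $F$ costs at most $\varepsilon$. By dominated convergence, $\Lambda_{t+1}(F)\to\Lambda_{t+1}([0,t])$ as $T\to\infty$.

Let $A_m$ be the value of $\Lambda_{mT}$ for these dates, and let $\tilde U(y)$ be the minimal cost from time $t+1$ in that problem. The density of $H_0$ is unimodal and at most $1/s$ at elapsed time $s$. So $H_0$ falls in one of the later closures with probability at most $C/T$, and the delayed rule gives $\tilde U\le C/T$.

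Next, use the delayed rule on $\{H_0<T\}$ and the optimal rule from time $T$ otherwise. The density $2y$ is invariant for Brownian motion killed at zero, so $\int_0^\infty2y\tilde U\,dy\le A_{m-1}+\varepsilon T$. The function $P_{t+1}Q'-Q'$ is non-negative with integral $t+1$. Hence
\[
A_m\le\Lambda_{t+1}(F)+\int_\R\tilde U\,P_{t+1}Q'\,dy\le\Lambda_{t+1}(F)+A_{m-1}+C(t+1)/T .
\]
For large $T$ we get $\limsup_mA_m/m<c/2$. By \eqref{avg2}, the mean of $k$ over a period is less than $c/(2T)$, while the mean of $w_S$ is at least $1/(2T)$. As in Step 3 above, $U_S$ and $N_S$ converge uniformly to these means as $y\to\infty$.
\end{proof}

\section{The solution}

\subsection{The policy and the main result}

We measure the distances to the barriers in units of volatility:
\[
\xi_a(y)=\int_a^y\frac{dz}{\sigma(z)},\qquad\xi_b(y)=\int_y^b\frac{dz}{\sigma(z)} .
\]
Let $a(\cdot)$ and $b(\cdot)$ be the inverse functions, and put $\bar\beta=\frac12\min(\xi_a(x),\xi_b(x))$. Given thresholds $\beta_k\in[0,\bar\beta]$, the \emph{barrier policy} $\zeta^\beta$ moves the state at date $t_k$ to the nearest point of $[a(\beta_k),b(\beta_k)]$.

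We write $\zeta^S$ for the barrier policy with $\beta_k=\alpha_k\wedge\bar\beta$, where $\alpha_k$ is given by \eqref{rec}. It needs no information about future dates, not even a bound on the mesh. The cap $\bar\beta$ is inactive when the mesh is small.

\begin{theorem}\label{T}
Let Assumption \ref{A} hold, let $x\in(a,b)$, and let $c_*\in(1/3,0.42)$ be given by \eqref{cstar}. There are $C,h_0>0$ such that the following hold for every $h\le h_0$ and every schedule $S$ of mesh at most $h$.
\begin{enumerate}[(i)]
\item The loss with complete foresight of the dates satisfies
\[
V(x)-V_S(x)\ge c_*\W(S)-Ch^{7/6}.
\]
This statement becomes false if $c_*$ is replaced by a larger constant.
\item The policy $\zeta^S$ satisfies
\[
V(x)-J(x,\zeta^S)\le(1-c_*)\W(S)+Ch^{7/6}.
\]
Consequently
\[
V(x)-J(x,\zeta^S)\le\frac{1-c_*}{c_*}\big(V(x)-V_S(x)\big)+3Ch^{7/6},\qquad\text{where }\frac{1-c_*}{c_*}<2 .
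\]
\item If $S=S_1\cap S_2$ for schedules $S_1,S_2$, then
\[
V_{S_1\cup S_2}(x)+V_{S_1\cap S_2}(x)\le V_{S_1}(x)+V_{S_2}(x)+Ch^{7/6}.
\]
\end{enumerate}
\end{theorem}

Before the proof, we split the control problem into switching problems and compare these with the problem of Section 3.

\subsection{The associated switching problems}

By Assumption \ref{A}(i), the solutions $\phi_t(z)$ of \eqref{sde} started from $z$ form a flow of increasing $C^1$ bijections of $\R_+$ \cite[Theorems V.39 and V.46]{Protter}. The derivative $\partial_z\phi_t$ solves the linearised equation. By Girsanov's theorem, for every $\mathcal F_t$-measurable $\Psi\ge0$,
\begin{equation}\label{gir}
\E\big[e^{-rt}\partial_z\phi_t(z)\Psi\big]=\hat\E_z[D_t\Psi],\qquad D_t=\exp\Big(-\int_0^t(r-\mu'(Y_s))ds\Big).
\end{equation}
Here $Y=\phi(z)$ generates the filtration, and under $\hat\Prob_z$ it is a diffusion with drift $\mu+\sigma\sigma'$ and volatility $\sigma$. The process $D$ is decreasing.

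Given a policy, put $I_t(z)=\one_{\{\phi_t(z)<X^\zeta_t\}}$. We say that the unit $z$ is \emph{held} when $I_t(z)=1$. By the flow property, $I(z)$ changes only at the dates, where the unit may be \emph{sold} or \emph{bought}. Substituting $y=\phi_t(z)$ in the integrals that define $\ell$ and $\chi$, we get from \eqref{loss} and \eqref{gir}
\begin{equation}\label{units}
V(x)-J(x,\zeta)=\int_0^\infty\hat\E_z\bigg[\int_0^\infty D_tf_{I_t}(Y_t)dt+\sum_{t:\,I_t\ne I_{t-}}D_t\,g_{I_{t-}}(Y_t)\bigg]dz .
\end{equation}
We call the expression in brackets the loss of the unit.

Let $0<a'<x<b'$. The \emph{crossing times} $\rho_1<\rho_2<\cdots$ of $[a',b']$ are the times at which $Y$ hits $b'$ and $a'$ alternately. The first target is $b'$ if $z<x$, and $a'$ if $z>x$.

\begin{lemma}\label{L:cross}
Let $\bar\zeta^u,\bar\zeta^d$ be the regulators of the diffusion reflected at $a'$ and $b'$, and let $c(a'),c(b')\ge0$. Then, as measures in $t$,
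\[
\int_0^\infty\hat\E_z\sum_jc(Y_{\rho_j})D_{\rho_j}\one_{\{\rho_j\in dt\}}\,dz=e^{-rt}\,\E_x\big[c(a')\,d\bar\zeta^u_t+c(b')\,d\bar\zeta^d_t\big].
\]
\end{lemma}
\begin{proof}
It suffices to compare the total masses. Replacing $r$ by any larger number then identifies the Laplace transforms.

Let $A_1(z)$, $z\le b'$, and $A_0(z)$, $z\ge a'$, be the values of $\hat\E_z\sum_jc(Y_{\rho_j})D_{\rho_j}$ when the first target is $b'$ and $a'$ respectively. They are sums of convergent geometric series. Take a non-zero continuous $\Phi\ge0$ with compact support in $(b',\infty)$. By the strong Markov property, $A_1(z)$ is a constant multiple of $\hat\E_z\int_0^\infty D_t\Phi(Y_t)dt$. By \eqref{gir}, the integral of the latter over $z\in(0,x)$ is $R_r(\int_0^{\cdot}\Phi)(x)$, which is a multiple of $\psi_r(x)$ for $x\le b'$. In the same way, $\int_x^\infty A_0$ is a multiple of $\varphi_r(x)$ for $x\ge a'$.

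So the total mass $\Theta(x)=\int_0^xA_1+\int_x^\infty A_0$ on the left solves $\mathcal A\Theta=r\Theta$ on $[a',b']$. Moreover $\Theta'=A_1-A_0$ equals $c(b')$ at $b'$ and $-c(a')$ at $a'$. By It\^o's formula for the reflected diffusion, $\Theta(x)$ is the total mass on the right.
\end{proof}

\begin{lemma}\label{L:adm}
Every barrier policy, on any schedule, is admissible. The part of its loss \eqref{loss} incurred after time $t$ is at most $Ce^{-\varepsilon t}$, with $\varepsilon>0$ independent of the schedule and of the thresholds.
\end{lemma}
\begin{proof}
Let $\bar\mu=\max(\sup\mu',0)$ and $0<\varepsilon<r-\bar\mu$. The $j$th switch of a unit occurs no earlier than its $j$th crossing of $[a(\bar\beta),b(\bar\beta)]$, and $e^{\varepsilon t}D_t$ is decreasing. By \eqref{gir} and Lemma \ref{L:cross},
\[
\E_x\int_0^\infty e^{-(r-\varepsilon)t}d(\zeta^d+\zeta^u)_t\le C .
\]
As $g_0$ and $g_1$ are bounded, this controls the jump terms. After each date the state is in $[a,b]$, so $\E_xX_t^\zeta\le be^{\bar\mu t}$. Since $\ell(y)\le C(1+y)$, this controls the running term.
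\end{proof}

\subsection{Verification}

Let $h$ be small and put $\delta=h^{1/3}$, so that $h\sqrt\delta=h^{7/6}$ and $h/\delta^2=\delta$. From now on $\rho_j$ are the crossing times of $[a(\delta),b(\delta)]$. Let $\nu_h$ be the measure of Lemma \ref{L:cross} for this interval, with the weights $c_a$ and $c_b$. It does not depend on the schedule. As $h\to0$, its mass converges to a finite positive limit, namely the solution at $x$ of the boundary value problem in that lemma for $[a,b]$.

\begin{lemma}\label{L:transfer}
Let $h$ be small, let $S$ have mesh at most $h$, and let $\beta_k\in[0,\sqrt h]$. Then
\begin{align}
V(x)-J(x,\zeta^\beta)&\le\int U_S^\beta(t,\delta)\,\nu_h(dt)+Ch^{7/6},\label{t1}\\
V(x)-V_S(x)&=\int U_S(t,\delta)\,\nu_h(dt)+O(h^{7/6}),\label{t2}\\
\W(S)&=\int N_S(t,\delta)\,\nu_h(dt)+O(h^{7/6}),\label{t3}
\end{align}
uniformly in $S$ and $\beta$.
\end{lemma}
\begin{proof}
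Call $[\rho_j,\rho_{j+1})$ the $j$th period. We treat a period that starts at $b(\delta)$. The other case is the same, with $\xi_a,c_a,f_0,g_0$ and purchases in place of $\xi_b,c_b,f_1,g_1$ and sales. Almost surely no $\rho_j$ is a date.

\emph{Step 1: comparison with Brownian motion.} Put $B_t=\xi_b(Y_t)$, so that $B_{\rho_j}=\delta$. Let $\vartheta$ be the minimum of $\rho_j+\delta$ and the first time after $\rho_j$ at which $|B|=\sqrt\delta$. Then $\vartheta<\rho_{j+1}$.

Near zero, $B$ has unit volatility and a $C^1$ drift $\eta$. Conditionally on $\mathcal F_{\rho_j}$, its law up to time $\vartheta$ has the density
\[
\exp\Big(\int_\delta^{B_\vartheta}\eta(y)dy-\frac12\int_{\rho_j}^\vartheta(\eta'+\eta^2)(B_s)ds\Big)=1+O(\sqrt\delta)
\]
with respect to $\Prob_{\rho_j,\delta}$. The error bound is deterministic. By \eqref{taylor}, on $[\rho_j,\vartheta]$ we also have
\[
D_tf_1(Y_t)=c_bD_{\rho_j}\one_{\{B_t<0\}}(1+O(\sqrt\delta)),\qquad D_tg_1(Y_t)=c_bD_{\rho_j}Q(B_t)(1+O(\sqrt\delta)).
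\]
Suppose that the unit is held at $\rho_j$ and is first sold at time $\tau$. Then the conditional expectation of its loss during $[\rho_j,\vartheta)\cap[\rho_j,\tau]$ is
\begin{equation}\label{local}
(1+O(\sqrt\delta))\,c_bD_{\rho_j}\,\E_{\rho_j,\delta}\Gamma_\vartheta(\tau).
\end{equation}

Let $G_j$ be the event that $B$ is negative throughout a closed subinterval of $[\rho_j,\vartheta)$ of length $\delta^2$, and let $G_0$ be the sure event. Rescaling \eqref{stretch} with $R=\delta^{-1/2}$ shows that $G_j^c$ has conditional probability at most $C\sqrt\delta$ under both laws.

\emph{Step 2: proof of \eqref{t1}.} Since $\beta_k\le\sqrt h<\delta$, the barrier policy causes no loss before $\rho_1$. In our period $Y>a(\delta)$, so the unit is not bought and $f_0(Y)=0$. Thus there is a loss only if the unit is held at $\rho_j$, and it ends with the sale at $\tau_\beta$. By \eqref{local}, the expected loss before $\vartheta$ is at most
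\[
D_{\rho_j}\big(c_bU_S^\beta(\rho_j,\delta)+Ch\sqrt\delta\big).
\]
As $\delta^2>h$, the sale occurs before $\vartheta$ on $G_j$.

On $G_j^c$, the expected loss in the rest of the period, given $\mathcal F_\vartheta$, is at most $ChD_{\rho_j}$. Indeed, at the sale $g_1\le Ch$. Whenever $Y$ is in $[b,b(-\sqrt\delta)]$, the expected integral of $f_1(Y)$ up to the next date is at most $Ch$, by Assumption \ref{A}(i)--(ii). At that date $Y\ge b$, and so the unit is sold, with probability at least $1/3$. Hence the expected number of such attempts is at most three. Summing over $j$ and integrating over $z$ in \eqref{units} proves \eqref{t1}.

\emph{Step 3: proof of \eqref{t2}.} The upper bound is \eqref{t1} for the optimal thresholds. For the lower bound it therefore suffices to consider a policy with total loss at most $Ch$.

Let $O_j$ be the event that the unit is held at $\rho_j$, and let $\tau$ be its next sale. In the Brownian problem, replace $\tau$ on $\{\tau\ge\vartheta\}$ by the delayed rule started at $\vartheta$. On $G_j\cap\{\tau\ge\vartheta\}$ we have $\Gamma_\vartheta(\tau)\ge\delta^2$. Therefore
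\[
U_S(\rho_j,\delta)\le\E_{\rho_j,\delta}\Gamma_\vartheta(\tau)+h\,\Prob_{\rho_j,\delta}(\tau\ge\vartheta)\le(1+\delta)\E_{\rho_j,\delta}\Gamma_\vartheta(\tau)+Ch\sqrt\delta .
\]
By \eqref{local} and $U_S\le h$, the conditional expected loss in the period is at least
\[
c_bD_{\rho_j}\big(U_S(\rho_j,\delta)-h\one_{O_j^c}-Ch\sqrt\delta\big).
\]

It remains to bound the term with $O_j^c$. Put $\rho_0=0$. On $O_j^c$ one of two things has happened during $[\rho_{j-1},\rho_j)$. Either the unit was sold, necessarily at a state below $b(\delta)$, where $g_1\ge\delta^2/C$. Or $j\ge2$ and the unit was never held; on $G_{j-1}$ it then spent a time $\delta^2$ at states where $f_0\ge c_a/2$. So on $O_j^c\cap G_{j-1}$ the loss of the unit during $[\rho_{j-1},\rho_j)$ is at least $\delta^2D_{\rho_j}/C$. Using also $D_{\rho_j}\le D_{\rho_{j-1}}$ on $G_{j-1}^c$, we obtain
\[
\int_0^\infty\hat\E_z\sum_jD_{\rho_j}\one_{O_j^c}\,dz\le\frac{C}{\delta^2}\big(V(x)-J(x,\zeta)\big)+C\sqrt\delta\le C\sqrt\delta .
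\]
This proves \eqref{t2}.

\emph{Step 4: proof of \eqref{t3}.} Apply Lemma \ref{L:cross} to $[a,b]$. It expresses $\W(S)$ as the integral over $z$ of the expected sum of $c_bD_sw_S(s)$ over the crossing times $s$ at $b$, plus the corresponding sum at $a$. There is no such crossing before $\rho_1$, and each period contains at most one. On $G_{j-1}\cap G_j$ our period contains exactly one. It is the first zero of $B$, and it precedes $\vartheta$. Since $w_S\le h$, Step 1 gives \eqref{t3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T}]
Take $y=\delta$ in Proposition \ref{P:point}. Its error term becomes $Ch^{3/2}/\delta=Ch^{7/6}$. Integrate the three inequalities against $\nu_h$ and apply Lemma \ref{L:transfer}. This gives the inequalities in (i), (ii) and (iii). The second inequality in (ii) follows from the first, from (i) and from Lemma \ref{L:const}.

For the sharpness, let $c>c_*$, take $S$ from Lemma \ref{L:sharp}, and consider the schedule $hS$. Since $\delta/\sqrt h\to\infty$, Brownian scaling and Lemma \ref{L:transfer} show that
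\[
h^{-1}\big(c\,\W(hS)-(V(x)-V_{hS}(x))\big)
\]
has a positive limit as $h\to0$. Hence (i) fails with $c$ in place of $c_*$.
\end{proof}

\begin{remark}
The error in Theorem \ref{T} is governed by the longest gap. The theorem therefore bounds ratios of losses only when $\W(S)$ is large compared with $h^{7/6}$. The constant in (i) is sharp. We do not claim that $(1-c_*)/c_*$ is the smallest factor attainable without foresight.
\end{remark}

\section{Note on random signals}

A Poisson process has unbounded gaps, but long gaps are rare enough to be absorbed in the error term. Let $\Pi$ be a random schedule whose counting process is adapted to a filtration $\{\mathcal G_t\}$ independent of $W$. This filtration may reveal anything about future dates. Put $S_\lambda=\Pi/\lambda$. Let $V_\lambda(x)$ be the optimal expected payoff over admissible policies that act on $S_\lambda$ and are adapted to $\mathcal F_t\vee\mathcal G_{\lambda t}$.

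\begin{proposition}\label{P:random}
Let Assumption \ref{A} hold, let $x\in(a,b)$, and suppose that $\sup_t\E\,w_\Pi(t)^p<\infty$ for every $p\ge1$. Then, as $\lambda\to\infty$,
\begin{align*}
c_*\E\W(S_\lambda)-O(\lambda^{-8/7})&\le V(x)-V_\lambda(x)\\
&\le V(x)-\E J(x,\zeta^{S_\lambda})\le(1-c_*)\E\W(S_\lambda)+O(\lambda^{-8/7}).
\end{align*}
\end{proposition}
\begin{proof}
The middle inequality holds because $\zeta^{S_\lambda}$ uses only past dates. Put $h=\lambda^{-48/49}$, so that $h^{7/6}=\lambda^{-8/7}$. Let $E$ be the event that $w_{S_\lambda}\le h$ on $[0,\lambda]$. Markov's inequality on a grid of spacing $h/2$ shows that $\Prob(E^c)$ decays faster than any power of $\lambda$. By Lemma \ref{L:adm} and the Cauchy--Schwarz inequality, $E^c$ contributes negligibly both to the loss of $\zeta^{S_\lambda}$ and to $\E\W(S_\lambda)$.

On $E$, add dates after time $\lambda$ to obtain a schedule $S'\supset S_\lambda$ of mesh at most $h$. Conditionally on $\mathcal G_\infty$, no policy earns more than $V_{S'}(x)$. The policies $\zeta^{S_\lambda}$ and $\zeta^{S'}$ agree on $[0,\lambda]$, so by Lemma \ref{L:adm} their losses differ by $O(e^{-\varepsilon\lambda})$. The waiting times agree on $[0,\lambda-h]$, so $\E[\W(S_\lambda)-\W(S');E]$ is exponentially small as well. Now apply Theorem \ref{T} to $S'$ and take expectations.
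\end{proof}

If $\E w_\Pi(t)=\bar w$ does not depend on $t$, then $\E\W(S_\lambda)=\bar w\,\Theta(x)/\lambda$, where
\begin{equation}\label{Theta}
\Theta(x)=\frac{\big(c_a\varphi_r'(b)+c_b\varphi_r'(a)\big)\psi_r(x)-\big(c_a\psi_r'(b)+c_b\psi_r'(a)\big)\varphi_r(x)}{\psi_r'(b)\varphi_r'(a)-\psi_r'(a)\varphi_r'(b)} .
\end{equation}
Indeed, this function solves $\mathcal A\Theta=r\Theta$ with $\Theta'(a)=-c_a$ and $\Theta'(b)=c_b$. So, within the class of Proposition \ref{P:random}, two signal models with the same constant mean waiting time give first-order losses that differ by less than a factor two. This holds however they differ in arrival rate, dependence or advance information. A Poisson model used as a proxy should accordingly be calibrated to the mean waiting time rather than to the arrival rate.

\section{Illustration: geometric Brownian motion}

Consider the example of \cite{Saarinen2022}. The generator is $\frac12\sigma^2y^2\frac{d^2}{dy^2}+\mu y\frac{d}{dy}$ with constants $\sigma>0$ and $\mu<r$. The payoff is $\pi(y)=y^p$ with $0<p<1$, and $0<\gamma_d<\gamma_u$. Items (i) and (ii) of Assumption \ref{A} are immediate, and (iii) describes the known singular solution \cite{GuoPham2005, Matomaki2012}. We have
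\[
c_a=pa^{p-1}-\gamma_u(r-\mu),\qquad c_b=\gamma_d(r-\mu)-pb^{p-1},
\]
and $\psi_r(y)=y^{n_+}$, $\varphi_r(y)=y^{n_-}$, where
\[
n_\pm=\frac12-\frac{\mu}{\sigma^2}\pm\sqrt{\Big(\frac12-\frac{\mu}{\sigma^2}\Big)^2+\frac{2r}{\sigma^2}} .
\]

As long as the cap is inactive, the policy $\zeta^S$ moves the state at date $t_k$ to the nearest point of
\[
\big[ae^{\sigma\alpha_k},\ be^{-\sigma\alpha_k}\big].
\]
The first threshold is $\alpha_1=y_0\sqrt{t_1}$ with $y_0=0.4706\ldots$, and each later one takes one Gaussian convolution in \eqref{rec}. The inaction interval is narrower than in the singular problem, as is also seen numerically for the optimal Poisson policy in \cite{Saarinen2022}.

Finally, take any signal process as in Proposition \ref{P:random} with constant mean waiting time $\bar w$. The Poisson process of unit rate, for which $\bar w=1$, is one of them. For $x\in(a,b)$ and all large $\lambda$, both the optimal loss and the loss of $\zeta^{S_\lambda}$ lie between
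\[
\frac13\,\frac{\bar w\,\Theta(x)}{\lambda}\qquad\text{and}\qquad\frac23\,\frac{\bar w\,\Theta(x)}{\lambda},
\]
with $\Theta$ given by \eqref{Theta}.

\begin{thebibliography}{99}

\bibitem{Allaart2007}
{\sc Allaart, P. C.} (2006). Prophet inequalities for i.i.d.\ random variables with random arrival times. {\em arXiv:math/0611664.}

\bibitem{BoetiusKohlmann1998}
{\sc Boetius, F. and Kohlmann, M.} (1998). Connections between optimal stopping and singular stochastic control. {\em Stochastic Process. Appl.} {\bf 77,} 253--281.

\bibitem{Carinci2016}
{\sc Carinci, G., De Masi, A., Giardin\`a, C. and Presutti, E.} (2016). {\em Free Boundary Problems in PDEs and Particle Systems.} Springer, Cham.

\bibitem{Chernoff1965}
{\sc Chernoff, H.} (1965). Sequential tests for the mean of a normal distribution IV (discrete case). {\em Ann. Math. Statist.} {\bf 36,} 55--68.

\bibitem{Dekker2023}
{\sc Dekker, J. A., Laeven, R. J. A., Schoenmakers, J. G. M. and Vellekoop, M. H.} (2023). Optimal stopping with randomly arriving stopping opportunities. {\em arXiv:2311.11098.}

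\bibitem{DupuisWang2002}
{\sc Dupuis, P. and Wang, H.} (2002). Optimal stopping with random intervention times. {\em Adv. Appl. Prob.} {\bf 34,} 141--157.

\bibitem{DupuisWang2005}
{\sc Dupuis, P. and Wang, H.} (2005). On the convergence from discrete to continuous time in an optimal stopping problem. {\em Ann. Appl. Probab.} {\bf 15,} 1339--1366.

\bibitem{EkstromJanson2016}
{\sc Ekstr\"om, E. and Janson, S.} (2016). The inverse first-passage problem and optimal stopping. {\em Ann. Appl. Probab.} {\bf 26,} 3154--3177.

\bibitem{GuoPham2005}
{\sc Guo, X. and Pham, H.} (2005). Optimal partially reversible investment with entry decision and general production function. {\em Stochastic Process. Appl.} {\bf 115,} 705--736.

\bibitem{GuoTomecek2008}
{\sc Guo, X. and Tomecek, P.} (2008). Connections between singular control and optimal switching. {\em SIAM J. Control Optim.} {\bf 47,} 421--443.

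\bibitem{Karlin1968}
{\sc Karlin, S.} (1968). {\em Total Positivity,} Vol.~I. Stanford University Press, Stanford.

\bibitem{LangeRalph2026}
{\sc Lange, R.-J. and Ralph, D.} (2026). Poisson optimal stopping and its high-intensity limit. {\em arXiv:2612.14872.}

\bibitem{Lempa2014}
{\sc Lempa, J.} (2014). Bounded variation control of It\^o diffusions with exogenously restricted intervention times. {\em Adv. Appl. Prob.} {\bf 46,} 102--120.

\bibitem{LempaSaarinen2019}
{\sc Lempa, J. and Saarinen, H.} (2019). On asymptotic relations between singular and constrained control problems of one-dimensional diffusions. {\em arXiv:1909.06115.}

\bibitem{Matomaki2012}
{\sc Matom\"aki, P.} (2012). On solvability of a two-sided singular control problem. {\em Math. Methods Oper. Res.} {\bf 76,} 239--271.

\bibitem{MenaldiRobin2017}
{\sc Menaldi, J. L. and Robin, M.} (2017). On some impulse control problems with constraint. {\em SIAM J. Control Optim.} {\bf 55,} 3204--3225.

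\bibitem{Protter}
{\sc Protter, P. E.} (2004). {\em Stochastic Integration and Differential Equations,} 2nd~edn. Springer, Berlin.

\bibitem{RevuzYor}
{\sc Revuz, D. and Yor, M.} (1999). {\em Continuous Martingales and Brownian Motion,} 3rd~edn. Springer, Berlin.

\bibitem{Saarinen2022}
{\sc Saarinen, H.} (2022). Two-sided Poisson control of linear diffusions. {\em arXiv:2203.09573.}

\bibitem{SaarinenTaipale2026}
{\sc Saarinen, H. and Taipale, T.} (2026). Erlangization of exercise opportunities in optimal stopping. {\em arXiv:2612.16690.}

\bibitem{Wang2001}
{\sc Wang, H.} (2001). Some control problems with random intervention times. {\em Adv. Appl. Prob.} {\bf 33,} 404--422.

\end{thebibliography}
\end{document}
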